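# Simplicial Covers Can Be Exponentially Smaller than Simplicial Partitions in Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horst, Thoai, and de Vries proposed to branch on overlapping simplices in concave minimization. It is shown that overlap can save an exponential factor. The main result is an inequality for arbitrary partitions of an $n$-simplex into simplices, face to face or not: if the $k$-th piece has $\nu_k$ new vertices, then $\sum_k (4/5)^{\nu_k}\ge 1$. It yields a convex $n$-polytope which is a union of $n(n+1)$ simplices, but whose smallest simplicial partition has $2^{\Theta(n)}$ pieces. For every $n\ge3$ we also give a piecewise linear problem which the cover algorithm solves with $n+2$ simplices, whereas fewer than $\frac14(5/4)^{n-1}$ non-overlapping subsimplices of the initial simplex cannot improve the initial convex envelope bound at all. If the objective is sufficiently steep outside the initial simplex, the same holds, up to any prescribed error, for non-overlapping simplices in arbitrary position.

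**Key words.** Concave minimization, simplicial covers, simplicial partitions, branch and bound, lower bounds, topological degree

## 1. Introduction and Brief Survey of Known Results

This article compares two ways of branching for the problem

(P) minimize $f(x)$, subject to $x\in D$,

where $f:\mathbb R^n\to\mathbb R$ is concave and $D\subset\mathbb R^n$ is a compact convex set with interior points. For an $n$-simplex $M$, let $\varphi_M$ be the affine function which agrees with $f$ at the vertices of $M$. It is the convex envelope of $f$ on $M$. Every finite family $\mathcal M$ of $n$-simplices whose union contains $D$ gives the lower bound

$$\beta(\mathcal M):=\min_{M\in\mathcal M}\beta(M)\le \min f(D),\qquad \beta(M):=\min\{\varphi_M(x):x\in M\cap D\},$$

where $\min\emptyset=\infty$. A family is called *non-overlapping* if its members have disjoint interiors. A *partition* of a polytope is a finite non-overlapping family of full-dimensional simplices whose union is the polytope. The pieces may have arbitrary vertices and need not meet face to face.

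The algorithms of Horst (1976) and of Benson and Horst (1991) refine a partition of an initial simplex until the lower bound is close enough to the best known feasible value. Much is known about which subdivision rules make this process converge (e.g., Locatelli and Raber, 2000; Dickinson, 2014).

Horst, Thoai, and de Vries (1992) gave up disjointness. They cover a simplex by up to $n+1$ corner simplices and one central simplex. In their experiments the initial iteration, which builds the first cover, was clearly worthwhile, while further covering steps were not reliably better than bisection. Overlapping refinements were taken up again by G.-Tóth, Hendrix, Casado, and García (2016). Such comparisons involve particular subdivision rules. They do not tell us whether overlap itself is of any use, or whether a sufficiently clever partition could always do about as well.

The corresponding question for polytopes has been considered in discrete geometry. Below, Brehm, De Loera, and Richter-Gebert (2000) showed that a convex 3-polytope can have a smaller partition than any face-to-face triangulation, when only its own vertices are used. Bliss and Su (2005) proved that the smallest cover by simplices spanned by vertices is never larger than the smallest triangulation. They noted that no relation between covers and general partitions was known. For nonconvex polygons, da Fonseca (2026) obtains an inverse Ackermann factor between triangle covers and triangle partitions.

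Two obstacles stand in the way of a large separation for convex sets. First, the usual lower bounds rest on volumes (e.g., Avis, Bremner, and Seidel, 1997; Smith, 2000), so they apply to covers as well. Second, the arguments available for triangulations use the face-to-face property. One can, for instance, move the new vertices of a triangulated simplex to midpoints of edges, in the manner of Bliss and Su (2005), and then use the known structure of the simplices spanned by these midpoints (De Loera, Sturmfels, and Thomas, 1995; Herrmann and Joswig, 2007). As Bliss and Su point out, such maps need not be well defined on a general partition. The partitions produced by branch and bound are usually not face to face.

We prove that every partition $\mathcal M$ of a simplex $\Delta$ satisfies

$$\sum_{M\in\mathcal M}(4/5)^{\nu(M)}\ge1, \tag{1}$$

where $\nu(M)$ is the number of vertices of $M$ which are not vertices of $\Delta$. Thus, in every dimension, a partition with $N$ pieces has a piece which retains all but $3.11\log_2N$ of the original vertices. For covers nothing of the kind is true: $n+1$ corner simplices, each retaining a single vertex, suffice.

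Section 2 proves a structural property of non-overlapping simplicial cones by a parity argument. Section 3 derives (1), together with a version in which the corners of $\Delta$ may be left uncovered. It also gives a convex polytope with a cover of quadratic size whose partitions all have exponential size. To our knowledge, no superpolynomial separation of this kind was known. Section 4 presents a problem on which the algorithm of Horst, Thoai, and de Vries stops after its first cover, while every method that partitions the same initial simplex and bounds by convex envelopes needs exponentially many simplices. For a sufficiently steep objective, no other choice of initial simplices avoids this.

Several of the tools are classical. Lemma 2.1 is a polyhedral form, modulo 2, of the additivity of normal cycles (cf. Fu, 1994). It uses half-open cones as in Lawrence (1991) and Köppe and Verdoolaege (2008). The parametrization (2) and the use of degree come from complementarity theory (cf. Cottle, Pang, and Stone, 1992). Lemma 3.2 follows the pattern of the probabilistic proof of Kraft's inequality. The new step is the system of equations (3), which makes non-overlap yield a condition on the zero patterns of the vertices.

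## 2. A Property of Non-Overlapping Simplicial Cones

In this section we work in homogeneous coordinates. Let $d\ge2$, let $e^1,\dots,e^d$ be the unit vectors, and write $|x|=\sum_i x_i$ for $x\in\mathbb R^d_+$. Fix $b\in(\frac12,1]$ and put

$$Q=\{x\in\mathbb R^d_+ : x_i\le b|x|\ \ (i=1,\dots,d)\},\qquad \kappa=\begin{cases}0&\text{if } b=1,\\ 1&\text{if } b<1.\end{cases}$$

The interior of $Q$ consists of the $x>0$ with $x_i<b|x|$ for all $i$, and it is not empty. By a *cone* we mean the conical hull of $d$ linearly independent vectors of $\mathbb R^d_+$, called its *generators*.

DEFINITION 2.1. A finite family $\mathcal C$ of cones is *admissible* if its members have disjoint interiors and their union contains $Q$.

DEFINITION 2.2. For a cone $C$, let $J(C)$ be the set of coordinates $j$ such that exactly one generator has a positive $j$-th entry, and this generator is not a multiple of $e^j$. Let $K(C)$ be the set of coordinates $i$ such that, for some $j\in J(C)$ with $j\ne i$, the generator belonging to $j$ has a positive $i$-th entry.

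Different elements of $J=J(C)$ belong to different generators, since otherwise the matrix of generators would have two proportional rows. It follows that $K=K(C)$ is disjoint from $J$. In this section we number and scale the generators $v^1,\dots,v^d$ so that

$$v^j=e^j+c^j\quad(j\in J),$$

where $c^j\ge0$ is nonzero and vanishes outside $K$.

For example, the corner cone $\{x\ge0: x_1\ge |x|/d\}$ has $|J|=d-1$ and $|K|=1$. The $d$ cones of this kind cover the orthant. We shall show that, without overlap, $J$ cannot be much larger than $K$ for all cones at once.

Let $\mathcal C$ be admissible, and fix a vector $p>0$ which lies on no facet hyperplane of any member. For $C\in\mathcal C$, let $\ell_1,\dots,\ell_d$ be the linear forms dual to its generators, and put $s_a=\operatorname{sign}\ell_a(p)$. For $t\in\mathbb R^d$, with $t_a^+=\max\{t_a,0\}$ and $t_a^-=\max\{-t_a,0\}$, define $x=x(t)$ and $y=y(t)$ by

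$$x=\sum_{a=1}^d t_a^+v^a,\qquad y\cdot v^a=s_a t_a^-\quad(a=1,\dots,d). \tag{2}$$

The map $t\mapsto(x,y)$ is continuous, piecewise linear and injective.

DEFINITION 2.3. The cone $C$ *carries* the pair $(x,y)$ if (2) holds for some $t$.

Let $\mathcal X$ be the finite set of subspaces spanned by a subset of the generators of a member of $\mathcal C$. For $X\in\mathcal X$, a pair $(x,y)\in X\times X^\perp$ is *generic for $X$* if

(i) every member of $\mathcal X$ which contains $x$ contains $X$;

(ii) $y\cdot v\ne0$ for every generator $v\notin X$ of every member of $\mathcal C$.

LEMMA 2.1. *Let $X\in\mathcal X$, $X\ne\mathbb R^d$. Let $(x,y)$ be generic for $X$, with $x\in\operatorname{int}Q$. Then the number of cones in $\mathcal C$ which carry $(x,y)$ is even.*

*Proof.* Only cones containing $x$ can carry the pair. For such a cone $C$, put

$$I=\{a:\ell_a(x)=0\},\quad G=\{a\in I:s_a<0\},\quad Y=\{a\in I:y\cdot v^a<0\},$$

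and let $X_C=\operatorname{span}\{v^a:a\notin I\}$. By (i), $X_C\supset X$. If $X_C\neq X$, then (ii) gives $y\cdot v^a\ne0$ for some $a\notin I$, so $C$ does not carry the pair. If $X_C=X$, then $y\cdot v^a$ is nonzero exactly for $a\in I$. Hence $C$ carries the pair if and only if $X_C=X$ and $G=Y$.

Consider the half-open cones

$$T_C=\{u:\ \ell_a(u)>0\ (a\in G),\ \ \ell_a(u)\ge0\ (a\in I\setminus G)\}\qquad(x\in C\in\mathcal C).$$

Let $u\in\mathbb R^d$. For small $\varepsilon>0$ and then small $\eta>0$, the point $x+\eta(u+\varepsilon p)$ lies in $Q$ and on no facet hyperplane. It therefore lies in exactly one member of $\mathcal C$. It lies in $C$ precisely when $x\in C$ and $u\in T_C$. So $\mathbb R^d$ is the disjoint union of the sets $T_C$.

Let $\chi$ be the combinatorial Euler characteristic. It is finitely additive on semialgebraic sets and equals $(-1)^k$ on a relatively open convex polyhedron of dimension $k$ (van den Dries, 1998, Chapter 4). By (ii) we have $y\ne0$. Put $H=\{u:y\cdot u\le0\}$. If $y$ takes both signs on a relatively open convex polyhedron $F$, then $F\cap H$ consists of two such polyhedra of consecutive dimensions, and $\chi(F\cap H)=0$. In particular, $\chi(H)=0$.

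Now $T_C$ is the disjoint union of the sets

$$F_A=X_C+\Big\{\sum_{a\in A}\mu_av^a:\ \mu_a>0\Big\},\qquad G\subset A\subset I .$$

If $X_C\ne X$, then $y$ takes both signs on each $F_A$, and $\chi(T_C\cap H)=0$. Let $X_C=X$. Then $F_A\subset H$ when $A\subset Y$. For any other $A$, either $F_A$ misses $H$ or $y$ takes both signs on it. Hence

$$\chi(T_C\cap H)=(-1)^{\dim X}\sum_{G\subset A\subset Y}(-1)^{|A|},$$

which is $\pm1$ if $G=Y$ and $0$ otherwise. Thus in the equation $\sum_C\chi(T_C\cap H)=0$, each carrying cone contributes $\pm1$ and every other cone contributes $0$. □

Next we introduce the equations whose solutions will be counted. If $b=1$, put $h=0$. If $b<1$, put

$$h_i(x)=\frac{2\,(2x_i-|x|)^+}{(2b-1)\,|x|}\qquad(x\in\mathbb R^d_+\setminus\{0\}).$$

At most $\kappa$ of the numbers $h_i(x)$ are nonzero. For $z\in(1,1+\frac1d)^d$, consider

$$x_i\,(1+|y_i|)+h_i(x)=z_i\qquad(i=1,\dots,d). \tag{3}$$

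These equations do not involve a cone. Every solution with $x\in\mathbb R^d_+\setminus\{0\}$ has $x\in\operatorname{int}Q$. Indeed, the left side vanishes when $x_i=0$, and for $b<1$ it is at least $2$ when $x_i\ge b|x|$.

For a cone $C$, substitution of (2) into the left side of (3) gives a locally Lipschitz map

$$\Phi_C:\Omega\to\mathbb R^d,\qquad \Omega=\{t\in\mathbb R^d: t_a>0\text{ for some }a\}.$$

LEMMA 2.2. *Let $|J(C)|\ge|K(C)|+\kappa+1$. Let $z\in(1,1+\frac1d)^d$ be such that no sum $\sum_{i\in E}\pm z_i$ with $E\ne\emptyset$ vanishes. Then $\Phi_C^{-1}(z)$ is compact, and the Brouwer degree of $\Phi_C$ at $z$ is zero.*

*Proof.* For $\omega\ge1$, put $\alpha_i=\omega$ for $i\in K$ and $\alpha_i=1$ otherwise. Consider the deformed system

$$x_i\,(\alpha_i+|y_i|)+h_i(x)=z_i\qquad(i=1,\dots,d), \tag{4}$$

with $x,y$ given by (2) and $t\in\Omega$. Every solution satisfies $0<x_i<2/\alpha_i$ and $x_i|y_i|\le z_i$.

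*Part I. An estimate for the solutions.* For $j\in J$ we have $t_j^+=x_j>0$. Hence $y\cdot v^j=0$, that is, $y_j=-\sum_{i\in K}c_i^jy_i$. Since all generators are nonnegative,

$$x_i\ge\sum_{j\in J}c^j_i\,x_j\qquad(i\in K). \tag{5}$$

Therefore

$$\sum_{j\in J}x_j|y_j|\le\sum_{i\in K}|y_i|\sum_{j\in J}c_i^jx_j\le\sum_{i\in K}x_i|y_i|\le|K|\Big(1+\frac1d\Big)\le|K|+1-\frac1d .$$

On the other hand, $h_j(x)=0$ for at least $|J|-\kappa\ge|K|+1$ indices $j\in J$, and for these $x_j(1+|y_j|)=z_j>1$. It follows that

$$\sum_{j\in J}x_j>\frac1d. \tag{6}$$

For each $j\in J$, choose $i\in K$ with $c_i^j>0$. By (5), $x_j<2/(\omega c_i^j)$. This contradicts (6) for large $\omega$. So (4) has no solution for some $\omega=\omega_1>1$.

*Part II. Compactness.* Take a sequence of solutions $(t,\omega)\in\Omega\times[1,\omega_1]$; we suppress the index. We may assume that $x\to x^*$, and $x^*\ne0$ by (6). Suppose that $E=\{i:x_i^*=0\}$ is not empty.

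For $i\in E$ we have $\alpha_ix_i\to0$, and eventually $h_i(x)=0$. Hence $x_i|y_i|\to z_i$. Along a subsequence, $\sum_{i\in E}x_iy_i$ tends to a sum $\sum_{i\in E}\pm z_i$, which is not zero.

Now let $x'$ be the sum of the terms $t_a^+v^a$ over those $a$ with $\ell_a(x^*)=0$. Since $t_a^+=\ell_a(x)$, we have $x'\to0$. Every generator with $\ell_a(x^*)>0$ vanishes on $E$, so $x_i'=x_i$ for $i\in E$. Moreover, $y\cdot x'=0$, because $t_a^+t_a^-=0$. For $i\notin E$, the numbers $|y_i|\le z_i/x_i$ stay bounded. Consequently

$$\sum_{i\in E}x_iy_i=-\sum_{i\notin E}x_i'y_i\longrightarrow0,$$

a contradiction.

Thus $x^*>0$. Then $y$ is bounded, and so is $t$. Every limit point of $t$ lies in $\Omega$, since $x^*\neq0$. This shows that the solutions of (4) form a compact subset of $\Omega\times[1,\omega_1]$.

Choose a bounded open set with closure in $\Omega$ which contains all these $t$. By homotopy invariance (Deimling, 1985, Chapter 1), the degree on this set is the same for $\omega=1$ as for $\omega=\omega_1$, where there is no solution. □

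THEOREM 2.1. *Every admissible family contains a cone $C$ with $|J(C)|\le|K(C)|+\kappa$.*

*Proof.* Suppose not, so that Lemma 2.2 applies to every member of the family.

For $C\in\mathcal C$, call $t\in\Omega$ *good* if no $t_a$ vanishes, the pair $(x(t),y(t))$ is generic for $X=\operatorname{span}\{v^a:t_a>0\}$, and $\Phi_C$ is smooth near $t$. On each open orthant, (2) is the restriction of a linear isomorphism from $\mathbb R^d$ onto $X\times X^\perp$. There, genericity fails only on finitely many proper subspaces. Also, each of the linear functions $y_i$ and $2x_i-|x|$ vanishes either identically or only on a hyperplane. So the points which are not good lie in finitely many hyperplanes.

Locally Lipschitz maps preserve null sets. By this fact and Sard's theorem, we can choose $z$ as in Lemma 2.2 so that, for every $C$, all points of $\Phi_C^{-1}(z)$ are good and have a nonsingular Jacobian. Each $\Phi_C^{-1}(z)$ is then finite. It has an even number of points, because the signs of the Jacobians add up to the degree. Hence

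$$\sum_{C\in\mathcal C}|\Phi_C^{-1}(z)|\quad\text{is even.} \tag{7}$$

This sum counts each solution $(x,y)$ of (3) once for every cone that carries it. A carried solution with $y\ne0$ is generic for a proper subspace and has $x\in\operatorname{int}Q$. By Lemma 2.1, it contributes an even number.

The only solution with $y=0$ is $x=z$. For $b=1$ this is clear. For $b<1$ we have $J(C)\ne\emptyset$, hence $|K(C)|\ge1$, $|J(C)|\ge3$ and $d\ge4$. So $h(z)=0$, and $(z,0)$ is a solution. If a solution $(x,0)$ had $h_i(x)>0$, then $x_l=z_l>1$ for all $l\ne i$, and $x_i>\sum_{l\ne i}x_l>3$, which is impossible.

Finally, $(z,0)$ is carried by exactly those cones which contain $z$. There is at least one, since $z\in Q$. Each of them has $z$ in its interior, since the corresponding $t$ is good. So there is exactly one, and the sum in (7) is odd. This is a contradiction. □

## 3. The Size of Simplicial Partitions

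We now apply Theorem 2.1 on all faces of the orthant, and show that a single cone can account for only a small share of them. For $S\subset\{1,\dots,d\}$, let $\mathbb R^S$ be the corresponding coordinate subspace.

DEFINITION 3.1. A set $S$ is *balanced* for a cone $C$ if exactly $|S|$ generators of $C$ lie in $\mathbb R^S$, and the cone $C_S$ which they generate in $\mathbb R^S$ satisfies $|J(C_S)|\le|K(C_S)|+\kappa$. The empty set is balanced for every cone.

LEMMA 3.1. *Let $\mathcal C$ be admissible. Every set $S$ with $|S|\ne1$ is balanced for some member of $\mathcal C$. If $b=1$, this also holds for $|S|=1$.*

*Proof.* If $b=1$, then some cone contains $e^j$. This cone has a multiple of $e^j$ as a generator, so $\{j\}$ is balanced for it.

Let $|S|\ge2$. Let $\mathcal C(S)$ consist of those cones which have $|S|$ generators in $\mathbb R^S$ and satisfy $s_a>0$ for all their other generators. Consider a point $x\in\mathbb R^S_+$ such that every member of $\mathcal X$ containing $x$ contains $\mathbb R^S$. Such points are dense in $\mathbb R^S_+$.

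If $x\in C$, then the generators with $\ell_a(x)>0$ lie in $\mathbb R^S$ by nonnegativity, and they span $\mathbb R^S$ by the choice of $x$. Hence, for small $\varepsilon>0$,

$$x+\varepsilon p\in\operatorname{int}C\iff C\in\mathcal C(S)\ \text{ and }\ x\in C_S .$$

The left side holds for at most one $C$. If $x$ is in the interior of $Q\cap\mathbb R^S$ relative to $\mathbb R^S$, it holds for exactly one, because $x+\varepsilon p$ then lies in $Q$ and on no facet hyperplane. By density, the cones $C_S$ with $C\in\mathcal C(S)$ form an admissible family in $\mathbb R^S$, with the same $b$. Theorem 2.1 completes the proof. □

Let $\nu(C)$ be the number of generators of $C$ which are not multiples of unit vectors. Define a probability distribution on the subsets of $\{1,\dots,d\}$ by

$$\pi(S)=(2/5)^{|S|}(3/5)^{d-|S|}.$$

LEMMA 3.2. *The sets which are balanced for a cone $C$ have total $\pi$-probability at most $2^\kappa(4/5)^{\nu(C)}$.*

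*Proof.* The determinant of the generators has a nonzero term, so we can renumber them to obtain $v^j_j>0$ for all $j$. Form a directed graph on $\{1,\dots,d\}$ with an arc $j\to i$ whenever $i\ne j$ and $v^j_i>0$. Call a node *old* if no arc leaves it. There are $d-\nu(C)$ old nodes, and each is a strong component by itself.

We construct a random set $R$ of nodes. Go through the strong components in an order in which all arcs between components point forward. A component which receives an arc from one already accepted is accepted. Any other component is accepted with probability $2/5$ if it is an old node, and with probability $1/4$ otherwise. Let $R$ be the union of the accepted components.

Let $S$ be balanced for $C$. A generator $v^j\in\mathbb R^S$ must have $j\in S$. So the generators in $\mathbb R^S$ are exactly those with $j\in S$, and no arc leaves $S$. In particular, $S$ is a union of components.

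Call a component in $S$ *initial* if it receives no arc from the rest of $S$. The initial components are of three kinds: $r$ old nodes, the nodes of $J(C_S)$, and $c$ components with at least two nodes. The nodes of $K(C_S)$ receive arcs from $J(C_S)$, so they lie in no initial component. With $q=|J(C_S)|+c$, this gives

$$|S|\ge r+|J(C_S)|+2c+|K(C_S)|\ge r+2q-\kappa. \tag{8}$$

The event $R=S$ occurs exactly when the random choices accept the initial components of $S$ and reject all components outside $S$. Let $r'$ be the number of old nodes outside $S$. Using (8) and $r+r'\le d-\nu(C)$, we obtain

$$\begin{aligned}\Pr(R=S)&\ge(2/5)^r(1/4)^q(3/5)^{r'}(3/4)^{d-|S|-r'}\\&=(4/5)^{r+r'}\,2^{-r-2q}\,(3/4)^{d-|S|}\\&\ge(4/5)^{d-\nu(C)}\,2^{-|S|-\kappa}\,(3/4)^{d-|S|}\\&=2^{-\kappa}(5/4)^{\nu(C)}\,\pi(S).\end{aligned}$$

The events $R=S$ are disjoint, and the assertion follows by summation. □

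Let $\Delta=\operatorname{conv}\{u^0,\dots,u^n\}$ be an $n$-simplex, $n\ge1$, with barycentric coordinates $\lambda_0,\dots,\lambda_n$. Put

$$\Delta_b=\{x\in\Delta:\lambda_i(x)\le b\ \ (i=0,\dots,n)\}.$$

THEOREM 3.1. *Let $\mathcal M$ be a finite non-overlapping family of $n$-simplices contained in $\Delta$. Let $\nu(M)$ be the number of vertices of $M$ which are not vertices of $\Delta$.*

(a) *If $\mathcal M$ covers $\Delta$, then $\sum_{M\in\mathcal M}(4/5)^{\nu(M)}\ge1$.*

(b) *If $\mathcal M$ covers $\Delta_b$ for some $b\in(\frac12,1)$, then $\sum_{M\in\mathcal M}(4/5)^{\nu(M)}\ge\frac14$.*

*Proof.* In barycentric coordinates, the conical hulls of the simplices form an admissible family with $d=n+1$. In case (a) we take $b=1$, so that $\kappa=0$. By Lemma 3.1, the sets which are balanced for some cone have total probability $1$. Now sum the bound of Lemma 3.2 over the cones.

In case (b), only the singletons may be missing. Their total probability is $d(2/5)(3/5)^{d-1}\le12/25$. Hence $2\sum_M(4/5)^{\nu(M)}\ge13/25>1/2$. □

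REMARK. Let $m\le n$, and perform $m$ rounds of bisection, always splitting an edge between two original vertices. This gives $2^m$ pieces, each with $\nu=m$. So the constant $4/5$ in (a) cannot be replaced by any number below $1/2$. We have not determined its best value.

The exhaustiveness proof of Horst, Thoai, and de Vries (1992, Theorem 2.2) rests on the fact that a single covering step shortens the diameter. No partition of comparable size can do this in general.

COROLLARY 3.1. *A regular $n$-simplex is a union of $n+1$ simplices of smaller diameter. The least size of a partition into simplices of smaller diameter lies between $(5/4)^n$ and $2^n$.*

*Proof.* The simplices $\Delta\cap\{\lambda_i\ge1/(n+1)\}$ give the cover. A subsimplex has smaller diameter if and only if it contains at most one vertex of $\Delta$, that is, $\nu\ge n$. Apply Theorem 3.1(a) and the preceding remark. □

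THEOREM 3.2. *For $n\ge2$, the convex polytope $P_n=\Delta_{n/(n+1)}$ is a union of $n(n+1)$ simplices spanned by its vertices. The least size $N$ of a partition of $P_n$ satisfies*

$$(5/4)^{n+1}-\tfrac54(n+1)\le N\le2^{n+1}-n-2 .$$

*Proof.* Put $b=n/(n+1)$. The vertices of $P_n$ are the points $bu^i+(1-b)u^j$ with $i\ne j$. Every point of $\Delta$ has a barycentric coordinate which is at least $1-b$. Hence $P_n$ is the union of the $n+1$ polytopes

$$\{x\in\Delta:1-b\le\lambda_i(x)\le b\}\qquad(i=0,\dots,n),$$

each of which is contained in $P_n$. Each is a frustum over an $(n-1)$-simplex, and its $2n$ vertices are vertices of $P_n$. The staircase triangulation divides it into $n$ simplices. This gives the cover.

A partition of $P_n$, together with the $n+1$ corners $\Delta\cap\{\lambda_i\ge b\}$, is a partition of $\Delta$. Theorem 3.1(a) gives $N(4/5)^{n+1}+(n+1)(4/5)^n\ge1$, which is the lower bound.

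For the upper bound keep $b$ fixed, and let $N_k$ be the least size of a partition of $\Delta_b$ in dimension $k$. For $k\ge2$, the facets which miss a given vertex are two truncated $(k-1)$-simplices and $k$ simplices. Joining partitions of these facets to the vertex gives $N_k\le2N_{k-1}+k$. Since $N_1=1$, the bound follows. □

## 4. The Cover Algorithm Compared with Partition Algorithms

By a *partition algorithm* we mean a branch and bound method of the following kind. It starts from non-overlapping simplices which cover $D$. Each branching step replaces a simplex by an arbitrary partition of it. A simplex $M$ is deleted only when a lower bound not exceeding $\beta(M)$ is at least $\gamma-\varepsilon$, where $\gamma$ is a feasible value and $\varepsilon\ge0$ is the tolerance. This includes bounds computed from vertex values or over an outer approximation of $D$. At termination, the undivided simplices form a non-overlapping family $\mathcal M$ which covers $D$ and satisfies

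$$\beta(\mathcal M)\ge\min f(D)-\varepsilon. \tag{9}$$

We also recall the initial iteration of the cover algorithm (Horst, Thoai, and de Vries, 1992, Steps 0.1–0.6). It starts from a simplex $\Delta\supset D$ whose facets support $D$, and a point $\bar x\in\operatorname{int}D$. The line through $u^i$ and $\bar x$ meets $\partial D$ in two points. The best of these $2n+2$ points and $\bar x$ gives the incumbent value $\gamma_0$. Supporting halfspaces at the boundary points, together with $\Delta$, give an outer polytope $P\supset D$. Each ray from $u^i$ through $\bar x$ is then extended to its last point $w^i$ with $f(w^i)\ge\gamma_0$.

The cover consists of the central simplex $\operatorname{conv}\{w^0,\dots,w^n\}$ and the corners which its facet hyperplanes cut from $\Delta$. For each member $M$, the function $\varphi_M$ is minimized over $M\cap P$. If no bound is below $\gamma_0$, the algorithm stops in Step 1.2 without further branching.

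Now let $n\ge3$, $u^0=0$ and $u^j=e^j$, so that $\lambda_j=x_j$ for $j\ge1$ and $\lambda_0=1-\sum_jx_j$. Put $b=(n+1)/(2n)$, and for $L\ge2$ define

$$\begin{aligned}D&=\{x\in\Delta:\ x_j\le b\ \ (j=1,\dots,n)\},\\ \psi(x)&=\min\{1,\ \ n(1-\lambda_0),\ \ 2n(1-\lambda_j)-1\ \ (j=1,\dots,n)\},\\ f_L(x)&=\min\{\psi(x),\ \ 1+L\lambda_i\ \ (i=0,\dots,n)\}.\end{aligned}$$

The function $f_L$ is concave on $\mathbb R^n$ and agrees with $\psi$ on $\Delta$. On $D$ it equals $\min\{1,n\sum_jx_j\}$, so the optimal value is $0$ and is attained only at $u^0$. We have $f_L(u^j)=-1$ for $j\ge1$, and the initial bound is $\beta(\Delta)=-1$. The simplex $\Delta$ is the one produced by the initialization rule of Horst, Thoai, and de Vries.

THEOREM 4.1. *Consider the minimization of $f_L$ over $D$, with $n\ge3$ and $L\ge2$. Put $N^*=\frac14(5/4)^{n-1}$.*

(a) *Started from $\Delta$ and its barycenter, with tolerance zero, the cover algorithm finds the optimal solution and stops after its initial cover of $n+2$ simplices.*

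(b) *Every non-overlapping family $\mathcal M$ of fewer than $N^*$ $n$-simplices in $\Delta$ which covers $D$ has $\beta(\mathcal M)=-1$.*

(c) *For every $\delta>0$ there is a number $L(n,\delta)$ with the following property. If $L\ge L(n,\delta)$, then every non-overlapping family $\mathcal M$ of fewer than $N^*$ $n$-simplices in $\mathbb R^n$ which covers $D$ has $\beta(\mathcal M)<-1+\delta$.*

*Proof. Part (a).* One of the boundary points examined is $u^0$, so $\gamma_0=0$. For $j\ge1$, the segment from $\bar x$ to $u^j$ leaves $D$ at a point where only the constraint $x_j\le b$ is active. Hence $P=D$.

Put $\tau=(1+1/L)/n$, so that $1/n<\tau\le1/2$. Note that $\psi=1$ wherever all $\lambda_i\le1-1/n$. Along the ray from $u^i$ beyond $\bar x$, the coordinate $\lambda_i$ decreases and the others equal $(1-\lambda_i)/n$. It follows that $w^i$ has $\lambda_i=-1/L$, that its other coordinates equal $\tau$, and that $f_L(w^i)=0$. The cover therefore consists of

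$$\bar M=\{x:\lambda_i\le\tau\ \ (i=0,\dots,n)\}\quad\text{and}\quad M_i=\Delta\cap\{\lambda_i\ge\tau\}\quad(i=0,\dots,n).$$

We have $\varphi_{\bar M}=0$. The vertices of $M_i$ are $u^i$ and the points $\tau u^i+(1-\tau)u^j$ with $j\ne i$, at which $f_L=1$. Thus $\varphi_{M_0}\ge0$ on $M_0$. For $j\ge1$,

$$\varphi_{M_j}(x)=\frac{1+\tau-2x_j}{1-\tau}\ge0\qquad(x\in D),$$

since $2b=1+1/n<1+\tau$. All $n+2$ bounds are at least $\gamma_0$, and the algorithm stops.

*Part (b).* The set $D$ contains $\Delta_b$, and $\frac12<b<1$. By Theorem 3.1(b), some $M\in\mathcal M$ has $\nu(M)\le n-2$. This simplex retains three vertices of $\Delta$, and hence two vertices $u^i,u^j$ with $i,j\ge1$. Their midpoint lies in $D$, and there $\varphi_M=-1$. Since $f_L\ge-1$ on $\Delta$, no bound is smaller.

*Part (c).* Suppose that the assertion is false. Then there are numbers $L_k\to\infty$ and non-overlapping families $\{M_1^k,\dots,M_N^k\}$ covering $D$, with a fixed $N<N^*$, whose bounds for $f_{L_k}$ are at least $-1+\delta$. We may assume that $\operatorname{vol}(M_l^k\cap D)$ converges for each $l$. Keep only the indices $l$ with a positive limit. For these, and for large $k$, the convex set $M_l^k\cap D$ contains a ball of some fixed radius $r>0$.

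Let $M=M_l^k$, let $x$ be the center of such a ball, and let $v$ be a vertex of $M$. Put $\rho=\max\{0,-\lambda_0(v),\dots,-\lambda_n(v)\}$. Then $f_{L_k}(v)\le1-L_k\rho$. The point $x$ is a convex combination of $v$ and a point of the ball, in which $v$ has weight $\theta=r/(r+\|v-x\|)$. Since $\varphi_M\le1$ on $M$, we have

$$-1<\varphi_M(x)\le1-\theta L_k\rho .$$

Both $v$ and $x$ lie in $\{\lambda_i\ge-\rho\ \ (i=0,\dots,n)\}$, which is a copy of $\Delta$ enlarged by the factor $1+(n+1)\rho$. Hence

$$L_k\rho<\frac2\theta\le2+\frac2r\,\big(1+(n+1)\rho\big)\operatorname{diam}\Delta ,$$

and so $\rho\to0$ as $k\to\infty$.

Along a subsequence, each retained $M_l^k$ therefore converges to a set $M_l^*\subset\Delta$. It contains a ball of radius $r$, so it is an $n$-simplex. The limits do not overlap, and the volumes of the sets $M_l^*\cap D$ add up to $\operatorname{vol}D$. Being closed, they cover $D$.

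As in Part (b), some $M_l^*$ has vertices $u^i,u^j$ with $i,j\ge1$. Choose an interior point $x$ of $M_l^*$ so close to their midpoint that $x\in D$ and the affine interpolant of $\psi$ on $M_l^*$ is below $-1+\delta$ at $x$. This is possible because $b>\frac12$. For large $k$ we have $x\in M_l^k$, and the interpolant of $\psi$ on $M_l^k$ is also below $-1+\delta$ at $x$. Since $f_{L_k}\le\psi$, it follows that $\beta(M_l^k)<-1+\delta$, a contradiction. □

In view of (9), a partition algorithm which starts from $\Delta$ generates at least $N^*$ simplices, for every $L\ge2$ and every tolerance $\varepsilon<1$. For $L\ge L(n,1-\varepsilon)$, this holds whatever its initial simplices are.

The last result shows that the exponent of this separation is best possible up to a factor of order $\log n$.

PROPOSITION 4.1. *For any problem* (P) *and any family $\mathcal M$ of $N$ $n$-simplices covering $D$, there is a non-overlapping family $\mathcal M'$ of at most $(eN)^{n+1}$ $n$-simplices which covers $D$ and satisfies $\beta(\mathcal M')\ge\beta(\mathcal M)$.*

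*Proof.* Let $V$ be the set of all vertices of members of $\mathcal M$. The upper boundary of $\operatorname{conv}\{(v,f(v)):v\in V\}$ is the graph of a concave function $F$ on $\operatorname{conv}V$, and $F\ge\varphi_M$ on each $M\in\mathcal M$. Hence $F\ge\beta(\mathcal M)$ on $D$.

Triangulate each maximal face of this graph with its own vertices, and project to $\mathbb R^n$. We obtain a partition $\mathcal M'$ of $\operatorname{conv}V$ with $\varphi_{M'}=F$ on each member $M'$. Its size is at most $\binom{N(n+1)}{n+1}\le(eN)^{n+1}$. □

REMARKS. (1) Theorem 3.1 restricts partition algorithms on every instance. As long as the initial simplex $\Delta$ has been divided into at most $N$ pieces, there is a face of $\Delta$ of codimension at most $\log N/\log(5/4)$ on which one piece still uses the initial underestimator $\varphi_\Delta$.

(2) The copositivity test of Bundfuss and Dür (2008) seeks a partition of the standard simplex such that $u^TAv\ge0$ for all vertices $u,v$ of each piece. If $A$ has order $n+1$ and all its off-diagonal entries are negative, no piece can retain two original vertices. By Theorem 3.1(a), the test then needs at least $(5/4)^n$ pieces under every subdivision rule.

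(3) The number $L(n,\delta)$ comes from a compactness argument, and we have no useful estimate for it. Parts (a) and (b) of Theorem 4.1 hold with $L=2$. The theorem is a worst-case comparison of branching schemes under convex envelope bounds. It makes no claim about typical instances or about other relaxations.
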